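# How Far Does Adversarial Sampling Reach? Exact Rates and a Step-Size Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial sampling estimates the convex hull of a reachable set by pushing $M$ random samples away from their mean with projected gradient ascent. Existing lower bounds for sampling-based reachability exclude this method, because its samples are adaptive and dependent. We ask whether adversarial steps can replace samples, and answer in two regimes. For a fixed horizon and a small step size, one step gives error $M^{-2/D}$ up to logarithms, where the integer $D$ is read off from the signs of the adversary's gradient. For a generic system, infinitely many steps give no better exponent. For a chain of $n$ integrators over a long horizon $N$, the step size $\eta$ alone decides the accuracy. The relative error is of order $(1+\eta)^{-n/(n-1)}$ with $N$ samples and $O(\log N)$ steps, and it keeps this order with subexponentially many samples and infinitely many steps.

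**Keywords:** Reachability analysis, adversarial sampling, random convex hulls

## 1 Introduction

A simple way to approximate a reachable set is to sample the uncertain quantities, simulate the system, and take the convex hull of the resulting states. Lew and Pavone [1] call this method (**randUP**). They also propose a refinement, (**robUP!**), which moves every sample by projected gradient ascent on its Mahalanobis distance from the center of the cloud, and keeps all iterates. In their experiments one adversarial step helps considerably and further steps help little. Their convergence theorem concerns only the initial samples.

Since all iterates are kept, further steps can never hurt, and the paths of the particles might be expected to sweep out the boundary of the set. On the other hand, all particles climb the same function, whose maximizers usually form a tiny part of that boundary. This suggests a question: *how accurate is (**robUP!**) if adversarial steps are free?*

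**Contributions.** We give matching upper and lower bounds in two regimes.

1. For a fixed horizon, we identify the convergence exponent of (**robUP!**) with small steps on any product of boxes and ellipsoids. One step attains it for every $C^2$ system. For a generic system, no number of steps improves it (Theorem 1).
2. For chains of $n$ integrators over long horizons, we prove that the relative error has a floor of exact order $(1+\eta)^{-n/(n-1)}$. Passing below it takes exponentially many samples (Theorem 2).

**Related work.** For a smooth convex body in $\mathbb R^d$, the classical Hausdorff rates of random convex hulls are $(\log M/M)^{2/(d+1)}$ for interior samples and $(\log M/M)^{2/(d-1)}$ for boundary samples [2]. Finite-sample bounds for reachability appear in [3], and [4] extends the boundary rate to images of smooth sets under submersions. Our one-step upper bound uses the covering argument of these works. For disturbance-affine systems, [5] avoids sampling disturbances by integrating extremal trajectories.

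The closest lower bounds are the minimax bounds of Liu, Tabbara, Sibai and Mallada [6, 7], which concern independent endpoints and worst-case instances. These authors observe experimentally that adversarial sampling still deteriorates with the dimension, and they note that their theorems do not cover it. Our lower bounds cover the dependent, gradient-driven samples of (**robUP!**), allow unlimited evaluations of the dynamics, and hold for generic or explicit systems. To our knowledge, they are the first such bounds.

Hiding a local perturbation from an algorithm is a standard idea in oracle complexity [8]. Here it requires an additional argument, because the algorithm makes infinitely many queries and its particles share information through their covariance. Independent samples fill a cube only when exponentially many are drawn [9]. Theorem 2 shows how much of this phenomenon survives gradient ascent.

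**Notation.** $\mathrm{Co}$ is the closed convex hull and $\mathrm{Proj}$ is the Euclidean projection onto the uncertainty set. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Problem Formulation

Let $z$ collect the uncertain initial state, controls, parameters and disturbances. It ranges over $\mathcal Z=\prod_l\mathcal Z_l\subset\mathbb R^d$, where each factor is a solid ellipsoid, possibly an interval. Write $\mathcal Z_l=\{\rho_l\le0\}$, with $\rho_l$ a strictly convex quadratic in the $l$-th block of variables. Let $I(z)=\{l:\rho_l(z)=0\}$, and let $\mu$ be the uniform distribution on $\mathcal Z$.

Let $f_1(z),\dots,f_H(z)\in\mathbb R^n$, $n\ge2$, be the states at the times monitored by the adversary. We identify the system with $F=(f_1,\dots,f_H)\in C^2(\mathcal Z,\mathbb R^{nH})$. The goal is to estimate $K=\mathrm{Co}(f(\mathcal Z))$, where $f=f_H$. For centers and positive definite matrices $p=(\bar x_k,\Sigma_k)_{k\le H}$, define

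$$
L_{F,p}(z)=\frac1H\sum_{k=1}^H(f_k(z)-\bar x_k)^\top\Sigma_k^{-1}(f_k(z)-\bar x_k),\qquad T_{F,p}(z)=\mathrm{Proj}\big(z+\eta\nabla L_{F,p}(z)\big).
$$

**Algorithm (robUP!) [1].**

1. Draw $z^1,\dots,z^M$ independently from $\mu$.
2. Let $\hat p$ consist of the sample means and sample covariances of the states $f_k(z^j)$.
3. Return $\hat K=\mathrm{Co}\{f(T_{F,\hat p}^{\,i}z^j):j\le M,\ 0\le i\le n_{\rm adv}\}$.

We read the "geometric center" in [1] as the sample mean, and $\hat p$ stays fixed during the ascent. If a sample covariance is singular, no step is taken. We allow $n_{\rm adv}=\infty$.

With $\mathrm{gap}_v(z)=\max_{\mathcal Z}v\cdot f-v\cdot f(z)$, the Hausdorff distance between $K$ and $\hat K$ is

$$
e(M,n_{\rm adv})=\max_{|v|=1}\ \inf_{i,j}\ \mathrm{gap}_v(T_{F,\hat p}^{\,i}z^j).
$$

Let $p(F)$ denote the means and covariances under $\mu$, and write $L=L_{F,p(F)}$ and $T=T_{F,p(F)}$. We work in the open dense set $\mathcal F$ of systems for which these covariances are positive definite.

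## 3 Fixed Horizon: One Step Determines the Rate

Let $\Gamma$ be the closure of the set of inputs that $f$ maps to extreme points of $K$. Each $\mathrm{gap}_v$ vanishes somewhere on $\Gamma$, and each point of $\Gamma$ is a zero of some $\mathrm{gap}_v$ with $|v|=1$.

**Definition 1 (Effective Dimension).** A point $z\in\mathcal Z$ is *outward* if $\nabla L(z)\cdot\nabla\rho_l(z)>0$ for all $l\in I(z)$. Set

$$
D(z)=\begin{cases}d-|I(z)|&\text{if $z$ is outward,}\\ d+|I(z)|&\text{otherwise,}\end{cases}\qquad D(F)=\max_{z\in\Gamma}D(z).
$$

We use the standard substitute for null sets in a function space [10]. A Borel set is *shy* if some compactly supported probability measure vanishes on all its translates. Countable unions of shy sets are shy, and shy sets have empty interior.

**Theorem 1 (Convergence Exponent of (robUP!)).** *There are an open dense set $\mathcal O\subset\mathcal F$, a function $\eta_0:\mathcal F\to(0,\infty)$, and shy sets $\mathcal S_\eta$ with the following properties. Let $F\in\mathcal F$, $0<\eta<\eta_0(F)$ and $D=D(F)$.*

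*(a) If $D\ge1$, then almost surely*
$$e(M,1)=O\big((\log M/M)^{2/D}\big).$$
*If $D=0$, then almost surely $e(M,1)=0$ for all large $M$.*

*(b) If $D\ge1$ and $F\in\mathcal O\setminus\mathcal S_\eta$, then almost surely, for all large $M\in\{2,4,8,\dots\}$,*
$$e(M,\infty)\ge(M\log^2M)^{-2/D}.$$

For the systems in (b), $\log e/\log M\to-2/D$ along powers of two, however the number $n_{\rm adv}\ge1$ is chosen.

The proof is in Appendix A. Part (a) holds because projection puts positive mass on the faces of $\mathcal Z$ near outward points. For part (b), the main case is an extremal input through which the ascent passes without stopping. A particle visits a small neighborhood of this input at most once. Given $\hat p$, its landing point does not depend on the system inside that neighborhood, so a local perturbation can move the extremal input without moving the particle. A second perturbation, placed higher on $L$, prevents $\hat p$ from revealing the first. Each particle therefore makes only one guess, however long it runs.

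**Comparison with (randUP).** Treating every point as not outward gives, by the same proofs, the exponent of (**randUP**). Thus the adversary saves two dimensions per active constraint at outward points, and none elsewhere.

**Genericity.** Part (b) concerns the space of all maps $F$. This is the natural space when the uncertainty lies in the initial state and constant parameters, and each step of the dynamics is a diffeomorphism in the state. Every small perturbation of $F$ then comes from a small time-varying perturbation of the dynamics. With time-varying inputs, causality confines $F$ to a thin subclass, to which a generic statement need not apply. The next section treats such a system directly.

## 4 Long Horizon: The Step Size Determines the Error

Consider the chain of $n\ge2$ integrators

$$
x_{k+1}^{(r)}=x_k^{(r)}+x_k^{(r+1)}\quad(r<n),\qquad x_{k+1}^{(n)}=x_k^{(n)}+u_k,\qquad x_0=0,
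$$

with $z=(u_0,\dots,u_{N-1})\in[-1,1]^N$. The adversary monitors the terminal state, so $H=1$ and $f=x_N$. Since $K$ grows with $N$, we use the relative error

$$
e_{\rm rel}(M,n_{\rm adv})=\max_{v\ne0}\ \frac{\inf_{i,j}\mathrm{gap}_v(T_{F,\hat p}^{\,i}z^j)}{\max_{\mathcal Z}v\cdot f}\in[0,2].
$$

When it is at most one, this is the least $\epsilon$ with $(1-\epsilon)K\subset\hat K$.

**Theorem 2 (Step-Size Floor).** *There are $c,C>0$, depending only on $n$, with the following property. Fix any $\eta>0$, and let $M=M(N)$ satisfy*
$$N\le M\le\exp\big(cN(1+\eta)^{-1/(n-1)}\big).$$
*Then, with probability tending to one as $N\to\infty$,*
$$
\frac{c}{(1+\eta)^{n/(n-1)}}\ \le\ e_{\rm rel}(M,\infty)\ \le\ e_{\rm rel}(M,\lceil C\log N\rceil)\ \le\ \frac{C}{(1+\eta)^{n/(n-1)}} .
$$

The proof is in Appendix B. An adversarial step adds a polynomial to the input signal and clips the result. Some extreme points of $K$ require $n-1$ switches in a short initial window. We show that no number of steps creates these switches in a window of relative length $h\asymp(1+\eta)^{-1/(n-1)}$, which costs $h^n$. For the upper bound, a degree argument shows that the particles still point in every direction when they arrive near the boundary.

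**Number of steps.** For polynomial $M$, the order $\log N$ is necessary. In the normalization of Appendix B, Hoeffding's inequality places all initial states within $O(\sqrt{\log N/N})$ of the center. Each step multiplies this distance by at most $1+12\eta$. Hence $e_{\rm rel}\to1$ in probability if $n_{\rm adv}=o(\log N)$.

## 5 Examples and Applications

Throughout this section $H=1$.

**Nearly linear systems.** Let $\mathcal Z$ be the unit ball and let $f$ be linear and surjective. Then $L(z)$ is $d+2$ times the squared norm of the projection of $z$ onto the row space of $f$. All preimages of $\partial K$ are outward boundary points, and this persists under small $C^2$ perturbations. For generic nearby systems, the adversary improves the exponent from $2/(d+1)$ to exactly $2/(d-1)$, even if the state has only two dimensions.

**Shear.** Let $\Psi$ map the unit disc diffeomorphically onto a positively curved convex body that is not an ellipse. Let $f=\Psi\circ R_\omega$, where $R_\omega$ rotates $z$ by the angle $\omega|z|^2$. Since $R_\omega$ preserves $\mu$, we have $L=L_\Psi\circ R_\omega$. On the unit circle, its radial derivative is $(\partial_rL_\Psi+2\omega\,\partial_\varphi L_\Psi)\circ R_\omega$. As $L_\Psi$ is not constant there, this derivative is negative somewhere for large $\omega$. Then $D=3$, and by Appendix A.3 small adversarial steps never improve the exponent $2/3$ of (**randUP**).

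**Exact recovery.** The linear benchmark $x_1=x_0+u_0$ of [1], with both variables in cubes, has $D=0$. One step eventually recovers its reachable set exactly. This benchmark therefore belongs to the most favorable case.

**Choosing the step size.** For integrator chains with a subexponential sample budget, a small relative error $\epsilon$ requires $\eta$ of order at least $\epsilon^{-(n-1)/n}$, and this order suffices. Many small steps cannot replace a few large ones.

## 6 Conclusion

Adversarial steps replace samples only to a limited extent, which we determined in two regimes. At a fixed horizon, the first projection generically provides the whole gain in the exponent. For integrator chains over long horizons, logarithmically many steps reach a floor set by the step size. Large steps on nonlinear systems remain open, as do variants that recompute the center and covariance during the ascent. Both can destroy the monotonicity on which our lower bounds rely.

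## References

[1] T. Lew and M. Pavone. Sampling-based reachability analysis: A random set theory approach with adversarial sampling. *Conf. on Robot Learning*, 2020. arXiv:2008.10180.

[2] L. Dümbgen and G. Walther. Rates of convergence for random approximations of convex sets. *Advances in Applied Probability*, 28, 1996.

[3] T. Lew, L. Janson, R. Bonalli, and M. Pavone. A simple and efficient sampling-based algorithm for general reachability analysis. *Learning for Dynamics and Control*, 2022. arXiv:2112.05745.

[4] T. Lew, R. Bonalli, L. Janson, and M. Pavone. Estimating the convex hull of the image of a set with smooth boundary: Error bounds and applications. arXiv:2302.13970.

[5] T. Lew, R. Bonalli, and M. Pavone. Convex hulls of reachable sets. arXiv:2303.17674.

[6] J. Liu, I. Tabbara, H. Sibai, and E. Mallada. On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity. arXiv:2607.18606.

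[7] J. Liu, I. Tabbara, H. Sibai, and E. Mallada. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473.

[8] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] M. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms*, 3, 1992.

[10] B. Hunt, T. Sauer, and J. Yorke. Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS*, 27, 1992.

[11] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

## A Proof of Theorem 1

Constants may depend on $\mathcal Z$, $F$ and $\eta$. Each use of "small $\eta$" imposes a condition on $\eta_0(F)$.

### A.1 Upper bound

We claim that there is a compact convex neighborhood $\mathcal P$ of $p(F)$ such that, for all $p\in\mathcal P$, all unit $v$ and all small $r$,

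$$
\mu\{y:\min(\mathrm{gap}_v(y),\mathrm{gap}_v(T_{F,p}y))\le Cr^2\}\ge cr^D.\tag{1}
$$

Choose $z\in\Gamma$ with $\mathrm{gap}_v(z)=0$, and let $I=I(z)$. The gradients $\nabla\rho_l(z)$, $l\in I$, are orthogonal and bounded away from zero. Hence the Lagrange multipliers at $z$ are uniformly bounded, and Taylor's formula gives

$$
\mathrm{gap}_v(y)\le C\Big(|y-z|^2+\sum_{l\in I}|\rho_l(y)|\Big),\qquad y\in\mathcal Z.\tag{2}
$$

Computing volumes block by block yields $\mu\{\mathrm{gap}_v\le Cr^2\}\ge cr^{d+|I|}$.

For each $z_0\in\Gamma$, choose a neighborhood $W$ and $\sigma>0$ such that $\rho_l\le-\sigma$ on $W$ for $l\notin I(z_0)$. If $z_0$ is outward, also require $\nabla L_{F,p}\cdot\nabla\rho_l\ge\sigma$ on $W\cap\mathcal Z$ for $l\in I(z_0)$ and $p$ near $p(F)$. Finitely many such sets cover $\Gamma$, and this fixes $\mathcal P$. Let $W$ be one that contains $z$. If $z_0$ is not outward, then $d+|I|\le D(z_0)\le D$, and (1) follows.

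Suppose $z_0$ is outward. For small $\eta$, the map $G(y)=y+\eta\nabla L_{F,p}(\mathrm{Proj}\,y)$ differs from the identity by a $\frac12$-Lipschitz map. It is therefore a bi-Lipschitz bijection of $\mathbb R^d$. Uniformly in $z$ and $p$, as $\eta\to0$,
$$G^{-1}(z)=z-\eta\nabla L_{F,p}(z)+O(\eta^2).$$
So for small $\eta$ every $\rho_l$ is at most $-\eta\sigma/2$ at $G^{-1}(z)$. Consequently $G(\mathcal Z)$ contains a ball around $z$ whose radius $\delta>0$ is independent of $z$ and $p$.

Consider the points $y+\sum_{l\in I}t_l\nabla\rho_l(y)$, where $0\le t_l\le c\delta$, and where $y\in\mathcal Z$ satisfies $|y-z|\le r$ and $\rho_l(y)=0$ for $l\in I$. They lie in this ball and fill a volume of at least $cr^{d-|I|}$. Each projects to its base point $y$, whose gap is at most $Cr^2$ by (2). Taking preimages under $G$ proves (1), since $d-|I|\le D$.

Both functions in (1) are uniformly Lipschitz in $(v,p)$. For $D\ge1$, let $r^D=A\log M/M$ and take an $r^2$-net of pairs $(v,p)$. The probability that the samples miss one of the corresponding sets in (1) is at most $r^{-C}M^{-cA}$, which is summable for large $A$. Since $\hat p\to p(F)$ almost surely, the Borel–Cantelli lemma gives (a).

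If $D=0$, then $\Gamma$ is a finite set of outward vertices. For each vertex $z$, the construction gives an interior point $y$ such that $G(y)-z$ lies in the interior of the normal cone at $z$. A neighborhood of $y$ is then mapped to $z$ by every $T_{F,p}$ with $p$ near $p(F)$. Almost surely each such neighborhood is eventually sampled. ∎

### A.2 The open dense set

For $z^*\in\mathcal Z$, let $s=d-|I(z^*)|$. Choose smooth local coordinates $\zeta_1,\dots,\zeta_d$ centered at $z^*$, whose last $d-s$ members are the functions $-\rho_l$, $l\in I(z^*)$. The first $s$ coordinates parametrize the *face* through $z^*$.

Call $z^*$ a *regular maximizer* for a unit vector $v$ if it is the only maximizer of $v\cdot f$, all its active multipliers are positive, and the Hessian of $v\cdot f$ on the face is negative definite. Such a point lies in $\Gamma$. By the implicit function theorem, it persists under small $C^2$ perturbations, moves continuously, and keeps its active set. We distinguish two types.

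- It is *repelled* if $\nabla L(z^*)\cdot\nabla\rho_l(z^*)<0$ for some $l\in I(z^*)$.
- It is *transient* if it is outward, $\nabla L(z^*)$ has a nonzero component tangent to the face, and none of the sets $f_k(\{L>L(z^*)\})$ lies in an affine hyperplane.

Let $\mathcal O$ consist of the systems near which $D$ is constant, and for which either $D=0$ or some repelled or transient regular maximizer has $D(z^*)=D$.

**Lemma 1.** *The set $\mathcal O$ is open and dense in $\mathcal F$.*

*Proof.* Both types are stable under small perturbations, so $\mathcal O$ is open. Given a nonempty open set $\mathcal U\subset\mathcal F$, choose $F\in\mathcal U$ with the largest value of $D$. If this value is zero, then $F\in\mathcal O$. Otherwise choose $z^*\in\Gamma$ attaining it, and a unit $v$ with $\mathrm{gap}_v(z^*)=0$. We make three perturbations, each small enough to stay in $\mathcal U$ and to preserve the strict inequalities that already hold.

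(1) If $z^*$ is not outward, choose $\xi=\nabla\rho_l(z^*)$ with $l\in I(z^*)$ and $\partial_\xi L(z^*)\le0$. If it is outward, then $s=D\ge1$, and we choose $\xi\neq0$ tangent to the face with $\partial_\xi L(z^*)\le0$. Take a unit vector $w\perp v$ and a smooth function $\psi$ with $\psi(z^*)=1$, $\partial_\xi\psi(z^*)=-1$, and small $L^2(\mu)$ norm.

Replacing $f$ by $f+\alpha\psi w$ leaves $v\cdot f$ unchanged and turns $\partial_\xi L(z^*)$ into
$$
\phi(\alpha)=\text{const}+\tfrac2H\big(f(z^*)+\alpha w-\bar x_H(\alpha)\big)^\top\Sigma_H(\alpha)^{-1}\big(\partial_\xi f(z^*)-\alpha w\big).
$$
The first two derivatives of $\bar x_H$ and $\Sigma_H$ at zero are $O(\|\psi\|_{L^2})$. Thus
$$\phi''(0)=-\tfrac4Hw^\top\Sigma_H^{-1}w+O(\|\psi\|_{L^2})<0.$$
Since $\phi(0)\le0$, there are arbitrarily small $\alpha$ with $\phi(\alpha)<0$.

(2) Add to $f$ a small positive multiple of $\big(\sum_{l\in I(z^*)}\rho_l(z)-|z-z^*|^2\big)v$. This makes $z^*$ a regular maximizer.

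(3) In the outward case, $\{L>L(z^*)\}$ is now nonempty and relatively open. Perturb $F$ near $n+1$ of its points so that their images under each $f_k$ are affinely independent.

Now $z^*$ is repelled or transient, and $D(z^*)$ has not changed. By stability and the maximality of $D$ on $\mathcal U$, the function $D$ is constant near the new system. ∎

Set $\epsilon_M=(M\log^2M)^{-2/D}$. By the Borel–Cantelli lemma, the conclusion of (b) holds whenever

$$
\sum_{M\in\{2,4,8,\dots\}}\mathbb P\big(e(M,\infty)<\epsilon_M\big)<\infty.\tag{3}
$$

### A.3 Repelled maximizers

Let $l\in I(z^*)$ satisfy $\nabla L(z^*)\cdot\nabla\rho_l(z^*)<0$. Suppose $Ty=z^*$. Then $|y-z^*|\le\eta\|\nabla L\|_\infty$, and $y+\eta\nabla L(y)-z^*$ lies in the normal cone at $z^*$. Its inner product with $\nabla\rho_l(z^*)$ is therefore nonnegative. Convexity gives $(y-z^*)\cdot\nabla\rho_l(z^*)\le0$, so $\nabla L(y)\cdot\nabla\rho_l(z^*)\ge0$. This is impossible for small $\eta$.

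By compactness, a fixed neighborhood of $z^*$ misses $T_{F,p}(\mathcal Z)$ for all $p$ near $p(F)$. Only initial samples can lie in it. Regularity gives
$$\mathrm{gap}_v\ge c\Big(\sum_{i\le s}\zeta_i^2+\sum_{i>s}\zeta_i\Big)$$
near $z^*$, and the gap is bounded away from zero elsewhere. Hence $\mu\{\mathrm{gap}_v<\epsilon\}\le C\epsilon^{s/2+d-s}=C\epsilon^{D/2}$ for small $\epsilon$. Applying Hoeffding's inequality to $\hat p$ gives
$$\mathbb P(e(M,\infty)<\epsilon)\le CM\epsilon^{D/2}+Ce^{-cM},$$
which proves (3). No exceptional set is needed in this case.

### A.4 Transient maximizers

Let $F_0\in\mathcal O$ have a transient regular maximizer $z^*$ for $v$, with $s=D$. We proceed in four steps.

**(1) Each particle has one visit.** For small $\eta$, the gradient $\nabla L_{F,p}$ is $\eta^{-1}$-Lipschitz for all $(F,p)$ near $(F_0,p(F_0))$. The projection inequality and Taylor's formula then give
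$$
L_{F,p}(T_{F,p}z)\ge L_{F,p}(z)+\frac{|T_{F,p}z-z|^2}{2\eta}.
$$
For $F_0$, the point $z^*$ is not fixed, because its gradient has a tangential component. Choose a level $L_*\in(L(z^*),L(Tz^*))$ close to $L(z^*)$. By transience, there is a relatively open set $V\subset\mathcal Z$ such that $L>L_*$ on $\overline V$ and no $f_k(V)$ lies in a hyperplane.

Let $U_r\subset\mathcal Z$ be the coordinate box $\{\max_i|\zeta_i|\le r\}$. Fix $r$ so small that $L<L_*<L\circ T$ on $U=U_{3r}$. These inequalities on $U$ and $\overline V$ persist for $F$ in an open neighborhood $\mathcal N$ of $F_0$ and $p$ in a bounded open set $\mathcal P\supset p(\mathcal N)$. Thus every orbit of $T_{F,p}$ visits $U$ at most once, and never after visiting $V$.

Shrink $\mathcal N$ so that $D=s$ on it and so that, for some $\epsilon_0>0$, every system in $\mathcal N$ satisfies $\{\mathrm{gap}_v<\epsilon_0\}\subset U_r$.

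**(2) Two perturbations.** The derivative of $(\bar x_k,\Sigma_k)$ when $f_k$ moves in a direction $h$ is
$$\big(\mathbb Eh,\ \mathbb E[h(f_k-\bar x_k)^\top+(f_k-\bar x_k)h^\top]\big).$$
At $F_0$, this linear map is onto even when restricted to smooth $h$ supported in $V$. Indeed, an annihilating pair $(u,\Lambda)$, with $\Lambda$ symmetric, satisfies $u+2\Lambda(f_k-\bar x_k)=0$ on $V$. The hyperplane condition forces $\Lambda=0$, and then $u=0$.

We can therefore choose smooth maps $\Xi_1,\dots,\Xi_q$ supported in $V$, where $q$ is the dimension of $p$, such that $b\mapsto p(F_0+\sum b_i\Xi_i)$ has invertible derivative at zero. Shrink $\mathcal N$ so that the same holds at every $F\in\mathcal N$. Let $\chi$ be smooth, supported in $U$, and equal to one on $U_{2r}$. For $(a,b)\in\mathbb R^s\times\mathbb R^q$, define
$$
F_{a,b}=F+\Big(0,\dots,0,\ \chi\sum_{i\le s}a_i\zeta_i\,v\Big)+\sum_{i\le q}b_i\Xi_i .
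$$

Fix $F\in\mathcal N$, and set $\Phi(a,b)=(a,\hat p(F_{a,b}))$. This is a polynomial map of degree at most two. Its random coefficients are sample means and covariances of bounded variables, and its population version has invertible derivative at zero. Hoeffding's inequality therefore provides a fixed ball $\mathcal B$ around zero, with $F_{a,b}\in\mathcal N$ on $\mathcal B$, such that the following holds with probability at least $1-Ce^{-cM}$:

$$
\Phi\text{ is injective on }\mathcal B,\qquad|\det\Phi'|\ge c\text{ on }\mathcal B,\qquad\Phi(\mathcal B)\subset\mathbb R^s\times\mathcal P.\tag{4}
$$

Injectivity holds because $\Phi'$ stays close to one invertible matrix on a convex set.

**(3) Counting successful perturbations.** Fix a sample satisfying (4). For $p\in\mathcal P$, let $Y_j(p)$ be the point at which the orbit of $z^j$ under the unperturbed map $T_{F,p}$ visits $U$, if it does.

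Suppose that the orbit of $z^j$ under $T_{F_{a,b},p}$ visits $U$. Before that visit it stays outside $U\cup V$, where the two maps agree. Hence it visits $U$ at $Y_j(p)$.

Now suppose that $F_{a,b}$ has $e(M,\infty)<\epsilon$, with $\epsilon<\min(\epsilon_0,r^2)$. Then some iterate $Y$ has gap less than $\epsilon$ in direction $v$. It lies in $U_r$, so $Y=Y_j(p)$ for some $j$, where $p=\hat p(F_{a,b})$. The gap is nonnegative and has bounded second derivatives. Moving by $\pm\sqrt\epsilon$ along each of the first $s$ coordinates therefore gives

$$
\big|a_i+\partial_{\zeta_i}(v\cdot f)(Y_j(p))\big|\le C\sqrt\epsilon,\qquad i\le s,\tag{5}
$$

where $f$ is the unperturbed map. For each $p$, the vectors $a$ that satisfy (5) for some $j$ occupy a volume of at most $CM\epsilon^{s/2}$. Integrate over $p\in\mathcal P$, change variables using (4), and average over the sample. This yields
$$
\int_{\mathcal B}\mathbb P\big(e(M,\infty)<\epsilon\text{ for }F_{a,b}\big)\,da\,db\le CM\epsilon^{D/2}+Ce^{-cM}.
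$$

**(4) Conclusion.** Taking $\epsilon=\epsilon_M$ and summing shows that $F_{a,b}$ satisfies (3) for almost every $(a,b)\in\mathcal B$. The systems in $\mathcal N$ that violate (3) form a Borel set, since the error is jointly Borel in the system and the sample. As $F\in\mathcal N$ was arbitrary, this set meets every translate of our finite-dimensional perturbation space in a null set. It is therefore shy.

Fix $\eta$. By separability, countably many neighborhoods $\mathcal N$ cover all the systems $F_0$ considered here with $\eta<\eta_0(F_0)$. The union of their exceptional sets is the required set $\mathcal S_\eta$. ∎

## B Proof of Theorem 2

Constants now depend only on $n$. The meaning of "large $N$" may also depend on $\eta$.

### B.1 Reduction to clipped polynomials

View $z$ as a function on the grid $\{0,1/N,\dots,(N-1)/N\}$, with $\langle a,b\rangle=\frac1N\sum_ta(t)b(t)$. Let $\|\cdot\|$ be the associated norm, and let $\|a\|_1=\frac1N\sum_t|a(t)|$. Let $\Pi$ be the space of polynomials of degree less than $n$, and let $P$ be the orthogonal projection onto $\Pi$. For large $N$, both norms on $\Pi$ are uniformly equivalent to the $C^1[0,1]$ norm.

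We have $x_N^{(r)}=\sum_k\binom{N-1-k}{n-r}u_k$, so $x_N$ is an invertible linear function of $Pz$. The algorithm and $e_{\rm rel}$ are invariant under invertible linear changes of the state. We may thus take $f=P$. For $q\in\Pi$, the maximum of $\langle q,Pz\rangle$ is $\|q\|_1$, and
$$
\mathrm{gap}_q(z)=\frac1N\sum_t|q(t)|\,|\operatorname{sign}q(t)-z(t)|.
$$

The covariance of $Pz$ is $\mathrm{Id}/(3N)$. Write the inverse sample covariance as $3NB$, and the sample mean as $\bar x$. With $\kappa=6\eta$, an orbit satisfies
$$
z_{i+1}=\operatorname{clip}(z_i+\ell_i),\qquad\ell_i=\kappa By_i,\qquad y_i=Pz_i-\bar x,
$$
where clipping to $[-1,1]$ is pointwise.

Call $(B,\bar x)$ *admissible* if $B$ is symmetric, $\|B-\mathrm{Id}\|\le\delta$, and $\|\bar x\|\le N^{-1/2}$. The constant $\delta\le\frac12$ is fixed in Lemma 3. The vectors $\sqrt NPz$ have uniformly bounded fourth moments, so the sample pair is admissible with probability tending to one. From now on all pairs are admissible.

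Let $P_\infty$ be the orthogonal projection onto $\Pi$ in $L^2[0,1]$.

**Lemma 2.** *If $q\in\Pi\setminus\{0\}$ and $q(0)=0$, then $P_\infty\operatorname{sign}q$ is a multiple of neither $q$ nor $t^{n-1}$.*

*Proof.* Suppose $P_\infty\operatorname{sign}q=\lambda q$. Testing against $q$ gives $\int|q|=\lambda\int q^2$. Testing against the Pohozaev-type multiplier $(1-t)q'\in\Pi$ and integrating by parts gives $\int|q|=\frac\lambda2\int q^2$. These identities are incompatible.

Suppose $P_\infty\operatorname{sign}q=\lambda t^{n-1}$. Replacing $q$ by $-q$ if necessary, assume $\lambda\ge0$. The function $\phi=\operatorname{sign}q-\lambda t^{n-1}$ has the sign of $q$ almost everywhere on $\{\lambda t^{n-1}<1\}$, and is negative on $\{\lambda t^{n-1}>1\}$. Since $q$ has at most $n-2$ zeros in $(0,1)$, the function $\phi$ changes sign at most $n-1$ times. Some member of $\Pi$ therefore has the sign of $\phi$ almost everywhere. This contradicts $\phi\perp\Pi$. ∎

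**Lemma 3.** *There are $\gamma,\delta>0$ such that the following holds for large $N$. Let $q\in\Pi$ have unit norm, let $z\in[-1,1]^N$ satisfy $\mathrm{gap}_q(z)\le\gamma$, and put $y=Pz-\bar x$. Then $\|y\|\ge\gamma$. If moreover $By/\|By\|$ lies within $\gamma$ of $q$ or of $\pm t^{n-1}/\|t^{n-1}\|$, then $|q(0)|\ge\gamma$.*

*Proof.* Otherwise there are counterexamples with $\gamma,\delta\to0$, $N\to\infty$ and $q\to q_\infty\ne0$. Since $q_\infty$ has finitely many zeros, the gap condition implies $\|z-\operatorname{sign}q_\infty\|_1\to0$. Both $y$ and $By$ then converge to $P_\infty\operatorname{sign}q_\infty$. This limit is nonzero, because its inner product with $q_\infty$ is $\int|q_\infty|$. So it is eventually the second assertion that fails, and the limit contradicts Lemma 2. ∎

If $y_0=0$, the orbit is constant. Otherwise set $R_i=\langle y_i,By_i\rangle^{1/2}\le2$ and $q_i=\ell_i/\|\ell_i\|$. The increment $z_{i+1}-z_i$ pointwise has the sign of $\ell_i$ or vanishes. Hence

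$$
\langle By_i,y_{i+1}\rangle\ge R_i^2>0,\qquad R_{i+1}^2\ge R_i^2+\tfrac12\|y_{i+1}-y_i\|^2.\tag{6}
$$

Call step $i$ *free* if $\mathrm{gap}_{q_i}(z_i)>\gamma$, and *stalled* otherwise. By Lemma 3, a stalled step satisfies

$$
\|y_i\|\ge\gamma,\qquad|q_i(0)|\ge\gamma.\tag{7}
$$

**Lemma 4.** *A free step satisfies $R_{i+1}-R_i\ge c\min(\|\ell_i\|,1)$.*

*Proof.* Put $w=|\operatorname{sign}q_i-z_i|\le2$. Since $|q_i|\le C$,
$$
\langle q_i,y_{i+1}-y_i\rangle=\frac1N\sum_t|q_i|\min(|\ell_i|,w)\ge c\min(\|\ell_i\|,1)\,\frac1N\sum_tq_i^2w.
$$
The last average is at least $\gamma^2/2$, by the Cauchy–Schwarz inequality. To conclude, use
$$R_iR_{i+1}\ge\langle By_i,y_{i+1}\rangle=R_i^2+\|By_i\|\langle q_i,y_{i+1}-y_i\rangle$$
and $\|By_i\|\ge cR_i$. ∎

### B.2 Lower bound

For $h\in(0,1]$, let $m=\lfloor hN/(2n)\rfloor$ and $\tau=2m/N$. For large $N$ we have $h/(2n)\le\tau\le h/n$. Each $k\in\{0,\dots,m-1\}$ defines a tuple of grid points
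$$t_r=k/N+r\tau\in[0,h],\qquad r=0,\dots,n-1,$$
and these $m$ tuples are disjoint. A tuple is *flat* for an orbit if $|z_0(t_r)|\le\frac18$ for all $r$. A signal $z$ *alternates* on it if $(-1)^rz(t_r)\ge\frac12$ for all $r$.

**Lemma 5.** *For every $\kappa>0$ there is $h\ge c(1+\kappa)^{-1/(n-1)}$ such that, for large $N$, no iterate of any orbit alternates on a flat tuple.*

*Proof.* Fix a flat tuple, and write $\operatorname{osc}$ for the maximum minus the minimum over it. Then $\operatorname{osc}z_0\le\frac14$ and $\operatorname{osc}\ell_i\le Ch\|\ell_i\|$. We may assume $y_0\neq0$.

**Large steps.** Let $\kappa\ge\kappa_0$ and $h=c_1\kappa^{-1/(n-1)}$. We choose $c_1$ small and then $\kappa_0$ large, both depending only on $n$. Consider the finite difference
$$\Delta w=\sum_r(-1)^r\binom{n-1}{r}w(t_r).$$
It satisfies $|\Delta w|\le2^{n-2}\operatorname{osc}w$. Since $\|\ell_i\|\le C\kappa$, we also have $|\Delta\ell_i|\le C\kappa h^{n-1}\le\frac14$ for small $c_1$.

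Suppose $z_{i+1}$ alternates. Then

$$
(-1)^r(z_i+\ell_i)(t_r)\ge\tfrac12\quad\text{for all }r.\tag{8}
$$

Hence $\Delta z_i\ge2^{n-2}-\frac14$, so $\operatorname{osc}z_i\ge\frac34$ and $i\ge1$. We contradict this in two cases.

*Case 1: $\|\ell_{i-1}\|<4/\gamma$.* By (6), every $j<i$ satisfies $R_j\le C/\kappa$ and $\|\ell_j\|\le C$. For large $\kappa_0$, all these steps are free by (7). Lemma 4 gives $\sum_{j<i}\|\ell_j\|\le C$. Clipping is $1$-Lipschitz, so $\operatorname{osc}z_i\le\frac14+Ch\le\frac12$.

*Case 2: $\|\ell_{i-1}\|\ge4/\gamma$.* Here $z_i=\operatorname{sign}q_{i-1}$ wherever $|q_{i-1}|\ge\gamma/2$. Thus $\mathrm{gap}_{q_{i-1}}(z_i)\le\gamma$, and Lemma 3 gives $\|\ell_i\|\ge c\kappa$.

By (8), each number $(-1)^r\ell_i(t_r)$ is at least $-\frac12$. Their weighted sum $\Delta\ell_i$ is at most $\frac14$, so they are all bounded by a constant. Expand $\ell_i$ by Newton's interpolation formula at $t_0,\dots,t_{n-1}$. The divided differences of order at most $n-2$ are $O(h^{2-n})$. The last one is the leading coefficient $\alpha=O(\kappa)$, and it multiplies a polynomial $t^{n-1}+O(h)$. Therefore
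$$\|\ell_i-\alpha t^{n-1}\|\le C(h^{2-n}+\kappa h)\le C\kappa h.$$
For large $\kappa_0$, this puts $q_i$ within $\gamma$ of $\pm t^{n-1}/\|t^{n-1}\|$. Lemma 3, applied to $(q_{i-1},z_i)$, now gives $|q_{i-1}(0)|\ge\gamma$. On $[0,h]$, the polynomial $q_{i-1}$ then has constant sign and modulus at least $\gamma/2$. So $z_i$ is constant there, and $\operatorname{osc}z_i=0$.

**Bounded steps.** Let $\kappa<\kappa_0$, and take $h$ to be a small constant. The constants below do not depend on $h$. Now $\|\ell_i\|\le C$, so Lemma 4 and (6) give

$$
\sum_{i\text{ free}}\|\ell_i\|\le C,\qquad\sum_i\|y_{i+1}-y_i\|^2\le C.\tag{9}
$$

By (7), at a stalled step $\ell_i$ has constant sign on $[0,h]$ and modulus at least $\gamma\|\ell_i\|/2$ there. Also $|(By_i)(0)|\ge c$. If consecutive stalled steps $i<i'$ have opposite signs, then
$$
c\le\|y_{i'}-y_i\|\le\|y_{i+1}-y_i\|+\sum_{i<j<i'}\|\ell_j\|.
$$
By (9), this happens at most $C$ times. The step indices therefore split into at most $C$ intervals, on each of which all stalled steps have the same sign.

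Suppose $z_i(t)>z_i(t')$ for two points of the tuple. Let $i_0$ be the last index before $i$ at which this inequality fails, or zero if there is none. For $i_0\le j<i$ we have $z_{j+1}(t)>-1$ and $z_{j+1}(t')<1$. Consequently

$$
z_{j+1}(t)\le z_j(t)+\ell_j(t),\qquad z_{j+1}(t')\ge z_j(t')+\ell_j(t').\tag{10}
$$

Over any subinterval of $[i_0,i)$, it follows that $\sum\ell_j(t)\ge-2$ and $\sum\ell_j(t')\le2$. Apply the first bound on intervals whose stalled steps are negative, and the second on those whose stalled steps are positive. Together with (9), this gives $\sum_{i_0\le j<i}\|\ell_j\|\le C$. Subtracting the two inequalities in (10) and summing yields
$$z_i(t)-z_i(t')\le\tfrac14+Ch<1$$
for small $h$. This excludes alternation. ∎

For each particle, the tuples are flat independently with probability $8^{-n}$. By Hoeffding's inequality, all $M$ particles have at least $8^{-n}m/2$ flat tuples, except with probability $Me^{-chN}$. This tends to zero if the constant in the hypothesis on $M$ is small enough. Lemma 5 holds for every admissible pair, so the dependence of $(B,\bar x)$ on the particles is harmless.

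Consider the direction
$$v(t)=\prod_{r=0}^{n-2}\big((r+\tfrac34)\tau-t\big).$$
It satisfies $\|v\|_1\le1$, and $(-1)^rv(t_r)\ge(\tau/4)^{n-1}$ on every tuple. By Lemma 5, each flat tuple contributes at least $(\tau/4)^{n-1}/(2N)$ to the gap of every iterate. Hence
$$e_{\rm rel}(M,\infty)\ge ch^n\ge c(1+\eta)^{-n/(n-1)}.$$

### B.3 Upper bound

Since $e_{\rm rel}\le2$, we may assume that $\kappa$ exceeds a large constant. Fix a deterministic admissible pair and a unit vector $v\in\Pi$. We proceed in four steps.

**(1) Leaving the center.** By (6), (7) and Lemma 4, there is $\beta\in(0,1)$ such that $R_{i+1}\ge\beta\min(\kappa R_i,1)$ at every step. Let
$$J=\Big\lceil\frac{\log N}{2\log(\beta\kappa)}\Big\rceil.$$
Then $R_0\ge N^{-1/2}$ implies $R_J\ge\beta$. One step is $(1+2\kappa)$-Lipschitz for $\|\cdot\|$. Put $\theta=1/(8n)$. For large $\kappa$ and then large $N$,

$$
J+1\le C\log N,\qquad(1+2\kappa)^J\le N^{1/2+\theta}.\tag{11}
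$$

**(2) Every direction is attained.** Let $\varrho=2\sqrt n+6$. For $\xi\in\Pi$ with $\|\xi\|\le\varrho+1$, define pointwise
$$z^\xi=z+(1-z^2)\xi/\sqrt N.$$
For large $N$, this maps the cube onto itself. Let $z\sim\mu$. Then $\mathbb E\|\sqrt NPz\|^2=n/3$, and the operator $\xi\mapsto P((1-z^2)\xi)$ converges in probability to $\frac23\mathrm{Id}$. So with probability at least $\frac12$, the orbits started at $z^\xi$ satisfy
$$
\big\langle\xi/\varrho,\sqrt N\,y_0(\xi)\big\rangle\ge\varrho/2-\sqrt n-1=2\quad\text{whenever }\|\xi\|=\varrho.
$$

On this event $R_0\ge N^{-1/2}$ on the whole sphere $\|\xi\|=\varrho$. Moreover $\xi\mapsto y_0(\xi)$ is homotopic to the inclusion of this sphere in $\Pi\setminus\{0\}$. By (6), the segments from $y_i(\xi)$ to $y_{i+1}(\xi)$ avoid zero. So does the segment from $y_J(\xi)$ to $By_J(\xi)$. Hence the continuous map $\xi\mapsto q_J(\xi)$ has degree one and is onto the unit sphere. Some $\xi$ therefore has $\ell_J(\xi)=av$ with $a\ge\beta\kappa/2$.

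**(3) Every direction has enough probability.** Let $E$ be the set of starting points for which $\|\ell_J-av\|\le1$ for some $a\ge\beta\kappa/2$. If $\|\xi'-\xi\|\le N^{-2\theta}$, then (11) gives
$$\|\ell_J(\xi')-\ell_J(\xi)\|\le2\kappa N^{-\theta}\le1,$$
so $z^{\xi'}\in E$. Averaging over the ball of radius $\varrho+1$ provides a deterministic $\xi'$ with
$$\mathbb P(z^{\xi'}\in E)\ge cN^{-2n\theta}=cN^{-1/4}.$$

For $|b|\le\frac14$, push the uniform law on $[-1,1]$ forward by $u\mapsto u+b(1-u^2)$. The density of the result relative to the uniform law has second moment
$$\frac12\int_{-1}^1\frac{du}{1-2bu}\le1+Cb^2.$$
Multiplying over the coordinates, the density of $z^{\xi'}$ relative to $\mu$ has second moment at most $e^{C\|\xi'\|^2}\le C$. The Cauchy–Schwarz inequality gives $\mu(E)\ge cN^{-1/2}$. As $M\ge N$, the samples miss $E$ with probability at most $e^{-c\sqrt N}$.

**(4) Conclusion.** By (11), for large $N$ the polynomial $\ell_J$ is $N$-Lipschitz in $(B,\bar x)$, uniformly in the starting point. Also $a\le C\kappa$ in the definition of $E$. Take a union bound over an $N^{-2}$-net of triples $(B,\bar x,v)$, which has polynomial size. With probability tending to one, for the sample pair and every unit $v$, some particle satisfies $\|\ell_J-av\|\le2$ with $a\ge\beta\kappa/2$. For that particle, $z_{J+1}=\operatorname{sign}v$ wherever $|v|\ge C/\kappa$.

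The Remez inequality [11] states that $\sup_{[0,1]}|v|\le(4/|A|)^{n-1}\sup_A|v|$ for $v\in\Pi$ and every measurable $A\subset[0,1]$ of length $|A|>0$. Thus $\{|v|<C/\kappa\}$ has length at most $C\kappa^{-1/(n-1)}$. It consists of at most $n$ intervals, so for large $N$ the fraction of grid points in it obeys a bound of the same order. Hence
$$\mathrm{gap}_v(z_{J+1})\le C\kappa^{-1}\kappa^{-1/(n-1)}.$$
Since $\|v\|_1\ge c$, we obtain $e_{\rm rel}(M,J+1)\le C\kappa^{-n/(n-1)}$, which completes the proof of Theorem 2. ∎
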